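# Determinant bounds for transposable covariance models with missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a matrix-variate normal observation has missing entries, the covariance of the observed entries is no longer a Kronecker product. Allen and Tibshirani (2010) write its log-determinant as a sum of one term per row and one term per column. We ask how wrong this formula can be. It is exact for all covariances only when the missing pattern is monotone. It is an upper bound for every pattern when one of the two covariances comes from a latent forest, and no latent graph with a cycle has this property. This inequality strengthens Fischer's inequality and contains the recently proved Ferrers bound on spanning trees as a limit. In general the formula can fall short of the true value, but only by an amount bounded in terms of the pattern. With $N$ observed entries and an $r$-factor column covariance, the largest shortfall is zero for $r=1$, of order between $N$ and $N\log N$ for $r=2$, and $2^{\Theta(N)}$ for each fixed $r\ge3$.

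## 1. Introduction

Consider a table of movie ratings with customers in the rows and movies in the columns. In the transposable model of Allen and Tibshirani (2010), the covariance of two ratings is the product of a customer covariance and a movie covariance. For a complete table, the log-determinant in the likelihood splits into a customer part and a movie part. For an incomplete table there is an inviting substitute. For each movie, take the log-determinant for the customers who rated it. For each customer, take the log-determinant for the movies that he or she rated. Then add.

We call this sum the *row–column formula*. It is the determinant term of the observed log-likelihood displayed as equation (7) in that paper. It cannot always be right. If Customer A rated only Movie 1 and Customer B rated only Movie 2, the two ratings may be correlated, but no row or column contains both. The E step of Allen and Tibshirani uses exact conditional moments and is not affected. The formula is so much cheaper than the true determinant, however, that its error deserves study. When does the error vanish, what is its sign, and how large can it be?

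Work on incomplete Kronecker models has avoided the determinant through EM [Glanz and Carvalho (2018)], approximated it from the spectrum of the full grid [Wilson et al. (2014)], or used nested designs on which it factors [Plumlee (2014)]. The closest results on our question come from other subjects. Ho (2026) proved Ehrenborg's conjectured bound on the number of spanning trees of a bipartite graph. We will see that this settles the sign of the error in the limit where both covariances are perfectly equicorrelated. Hall and Johnson (2008) and Boege and Bouthat (2026) study ratios of principal minors that are bounded, but not by one. One of their ratios will give our smallest counterexample.

Section 2 defines the error and determines when it vanishes. Section 3 treats its sign, and Section 4 gives our main result on its size. Section 5 discusses what remains open. All proofs are in the Supplement that follows.

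## 2. The row–column formula

Let $X$ be an $n\times p$ Gaussian matrix with $\operatorname{Cov}(x_{ij},x_{i'j'})=\Sigma_{ii'}\Delta_{jj'}$, and let $\Omega$ be this $np\times np$ covariance. Throughout, $\Sigma$ and $\Delta$ are positive definite. The observed cells form the *pattern* $o$, and the missing cells form $m$. Put
$$I_j=\{i:(i,j)\in o\},\qquad J_i=\{j:(i,j)\in o\}.$$
A set subscript denotes a principal submatrix, and an empty determinant equals one. We study
$$R_o(\Sigma,\Delta)=\frac{\det\Omega_{oo}}{\prod_{j}\det\Sigma_{I_j}\,\prod_{i}\det\Delta_{J_i}}. \tag{1}$$
The row–column formula is the logarithm of the denominator, so $\log R_o$ is the amount by which it falls short. The ratio is unchanged by transposing the data or by rescaling individual rows and columns.

The error can be expressed through the two marginal imputations. For a missing cell $(i,j)$, let
$$a_{ij}=(\Sigma_{I_j})^{-1}\Sigma_{I_j,i},\qquad b_{ij}=(\Delta_{J_i})^{-1}\Delta_{J_i,j}.$$
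These are the regression coefficients for predicting $x_{ij}$ from its column alone and from its row alone. Padded with zeros, they form the rows of two $|m|\times|o|$ matrices, $K_c$ and $K_r$.

**Proposition 1.** *For every pattern:*

*(a) $R_o(\Sigma,\Delta)=R_m(\Sigma^{-1},\Delta^{-1})$.*

*(b) $R_o=\det(I+K_c^TK_r)$, and $\log R_o\le\frac12\sum_{(i,j)\in m}\|a_{ij}\|^2\|b_{ij}\|^2$.*

*Proof.* Supplement S1.

Part (a) lets us exchange observed and missing cells. Part (b) is a bound that can be computed from the marginal regressions. It depends on the covariances, whereas the bounds of the next two sections do not.

A pattern is *monotone* if the sets $J_1,\dots,J_n$ are totally ordered by inclusion.

**Theorem 1.** *If $o$ is monotone, then $R_o(\Sigma,\Delta)=1$ for all $\Sigma$ and $\Delta$. Otherwise $\inf_{\Sigma,\Delta}R_o(\Sigma,\Delta)=0$.*

*Proof.* Supplement S1.

The first assertion is essentially the known factorization for nested designs [Plumlee (2014)]. By the second, the formula can overshoot without limit on every other pattern. We turn to the question of whether it can fall short.

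## 3. The sign of the error

Suppose that $\Sigma$ and $\Delta$ are correlation matrices. Both products in the denominator of (1) are then at most one, and Fischer's inequality bounds $\det\Omega_{oo}$ by either of them. The inequality $R_o\le1$ would allow us to use both at once. Where it holds, substituting the formula for the log-determinant gives a lower bound on the observed log-likelihood.

### 3.1. A counterexample

**Proposition 2.** *Let $o_*$ be the $5\times4$ pattern whose rows are observed on $\{1,2\}$, $\{1,3\}$, $\{1,4\}$, $\{2,3\}$ and $\{2,4\}$. Write $[T]=\det\Delta_T$. For every $\Delta$,*
$$\sup_\Sigma R_{o_*}(\Sigma,\Delta)\ \ge\ \frac{[1]\,[2]\,[34]\,[123]\,[124]}{[12]\,[13]\,[14]\,[23]\,[24]}. \tag{2}$$
*The right side equals $256/243$ at*
$$\Delta_*=\begin{pmatrix}4&2&1&1\\2&4&1&1\\1&1&1&0\\1&1&0&1\end{pmatrix}.$$

*Proof.* Supplement S3.

The right side of (2) is the determinantal form of Ingleton's expression. Hall and Johnson (2008) show that it is bounded and report values approaching $27/16$; see Boege and Bouthat (2026) for sharp constants. Proposition 2 shows that correlation among the rows can turn the five minors in its denominator into the five in its numerator.

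The matrix $\Delta_*$ is a two-factor covariance. Variables 3 and 4 are independent standard normals, and variables 1 and 2 each measure their sum with independent noise of variance 2.

### 3.2. Conditions on the covariances

Let $G$ be a graph. Let $W$ be a nonsingular Gaussian vector indexed by its vertices, whose concentration matrix vanishes at all nonadjacent pairs. We say that $\Delta$ is *generated by $G$* if it is the covariance of variables
$$Y_j=\lambda_jW_{g(j)}+\varepsilon_j,\qquad j=1,\dots,p.$$
Here $g(j)$ is any vertex. The Gaussian errors $\varepsilon_j$ are independent of each other and of $W$, and may have variance zero.

**Theorem 2.** *The inequality $R_o(\Sigma,\Delta)\le1$ holds for all patterns $o$, all $\Sigma$ and all $\Delta$ generated by $G$ if and only if $G$ is a forest.*

*Proof.* Supplement S4.

Forests generate one-factor models, first-order autoregressions with or without measurement error, and nested random effects. In particular, they generate all four covariance types in the simulations of Allen and Tibshirani. Nothing is assumed about the other covariance.

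To relate Theorem 2 to spanning trees, view $o$ as a bipartite graph on the rows and columns. Suppose it is connected, with $\tau(o)$ spanning trees. We check in Supplement S4 that
$$\lim_{\epsilon\downarrow0}R_o(\epsilon I+\mathbf 1\mathbf 1^T,\ \epsilon I+\mathbf 1\mathbf 1^T)=\frac{np\,\tau(o)}{\prod_i|J_i|\prod_j|I_j|}. \tag{3}$$
The theorem of Ho (2026) states that the right side is at most one. Our proof borrows Ho's device of testing a matrix against nested projections taken in order of decreasing degree. The additional ingredient is a trace inequality that survives repeated Schur complements, so that it can be passed along a tree.

### 3.3. Conditions on the pattern

**Proposition 3.** *We have $R_o(\Sigma,\Delta)\le1$ for all $\Sigma$ and $\Delta$ in each of the following cases:*

*(a) The bipartite graph of $o$, or that of $m$, has no chordless cycle of length greater than four.*

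*(b) $\min(n,p)\le3$.*

*Proof.* Supplement S5.

Case (a) covers staggered entry and dropout, where each row is observed on an interval of columns. Case (b) shows that the four columns of $o_*$ are the fewest possible.

## 4. The worst-case error

Call $\Delta$ an *$r$-factor covariance* if $\Delta=D+ZZ^T$, with $D$ diagonal and nonnegative and $Z$ of size $p\times r$. Let $\gamma_r(N)$ be the supremum of $\log R_o(\Sigma,\Delta)$ over all patterns with at most $N$ observed cells, all $\Sigma$ and all $r$-factor $\Delta$. It is not evident that this is finite, since the denominator of (1) can approach zero.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $N\ge10$:*

*(a) $\gamma_1(N)=0$.*

*(b) $\lfloor N/10\rfloor\log\frac{256}{243}\le\gamma_2(N)\le N\log(3N^3)$.*

*(c) $c\,2^{N/18}\le\gamma_r(N)\le(r+1)^N$ for every $r\ge3$.*

*Moreover, for arbitrary $\Sigma$ and $\Delta$ we have $\log R_o(\Sigma,\Delta)\le M^M$ whenever $M=\min(|o|,|m|)\ge1$.*

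*Proof.* Supplements S6 and S7.

Thus every pattern satisfies the two-way Fischer inequality up to a constant that does not involve the covariances. Since $\gamma_r$ is already a logarithm, part (c) says that the best constant can be doubly exponential in the number of observed cells. By Proposition 1(a), it can also be doubly exponential in the number of missing cells.

The jump at three factors has a geometric cause. The loadings of a three-factor model are points of a projective plane. A row observed on three columns contributes a nearly vanishing determinant when its three points are nearly collinear. Collinearities can carry out arithmetic, and eighteen observed cells suffice to square a number. Repeated squaring produces a triple that misses collinearity by a doubly exponentially small amount. The denominator of (1) acquires this small factor, and for suitable row covariances the numerator does not. The constructions go back to von Staudt, and Goodman, Pollack and Sturmfels (1990) used repeated squaring in this way to force doubly exponential spread in point configurations.

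## 5. Discussion

The row–column formula is exact for monotone patterns, and it is an upper bound on the log-determinant under the conditions of Theorem 2 or Proposition 3. Outside these cases it can fall short by an amount exponential in the number of observations. Our results concern only the determinant term of the likelihood.

The extreme examples require both covariances to be nearly singular. If $I\preceq\Delta\preceq\kappa I$, then $\det\Omega_{oo}/\prod_j\det\Sigma_{I_j}$ and $\prod_i\det\Delta_{J_i}$ both lie in $[1,\kappa^{|o|}]$, so $|\log R_o|\le|o|\log\kappa$. A penalty that controls the condition number of either covariance therefore rules these examples out.

Some gaps remain. For two factors our bounds differ by a logarithm. For fixed $r\ge3$ we obtain the order of $\log\gamma_r(N)$ but not its constant, and for unrestricted $\Delta$ the worst error lies between $c\,2^{N/18}$ and $N^N$. We also have not classified the patterns for which $R_o\le1$ holds for all covariances.

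## Supplement: proofs

### S1. Proofs of Proposition 1 and Theorem 1

Let $A$ and $B$ be the covariances obtained from $\Omega$ by setting $\Delta=I$ and $\Sigma=I$, respectively. Then
$$\Omega=AB,\qquad R_o=\frac{\det\Omega_{oo}}{\det A_{oo}\det B_{oo}}.$$
Applying Jacobi's identity $\det C_{oo}=\det C\,\det (C^{-1})_{mm}$ to all three matrices gives Proposition 1(a).

For (b), we have $\Omega_{oo}=A_{oo}B_{oo}+A_{om}B_{mo}$, $K_c=A_{mo}A_{oo}^{-1}$ and $K_r=B_{mo}B_{oo}^{-1}$. Hence $A_{oo}^{-1}\Omega_{oo}B_{oo}^{-1}=I+K_c^TK_r$.

The entry of $K_c^TK_r$ at the cells $(i',j)$ and $(i,j')$ is $(a_{ij})_{i'}(b_{ij})_{j'}$ if $(i,j)\in m$, and zero otherwise. So this matrix has zero diagonal and squared Frobenius norm $\sum_m\|a_{ij}\|^2\|b_{ij}\|^2$. Hadamard's inequality for the rows of $I+K_c^TK_r$, together with $1+x\le e^x$, gives the bound. ∎

If $o$ is monotone, order the rows and columns so that every $I_j$ and $J_i$ is an initial segment. Let $L$ and $L'$ be the lower triangular Cholesky factors of $\Sigma$ and $\Delta$. The triangular matrix $C$ with entries $L_{ii'}L'_{jj'}$ satisfies $\Omega=CC^T$ and $C_{om}=0$. Hence
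$$\det\Omega_{oo}=(\det C_{oo})^2=\prod_{(i,j)\in o}(L_{ii}L'_{jj})^2,$$
which is the denominator of (1).

If $o$ is not monotone, there are cells $(i,j),(i',j')\in o$ with $(i,j'),(i',j)\in m$. Let $\Sigma$ and $\Delta$ be identity matrices except for the symmetric entries $\Sigma_{ii'}=\Delta_{jj'}=t$. Then $\Omega_{oo}$ is block diagonal. Every block cancels against the denominator except the one on $\{(i,j),(i',j')\}$. Thus $R_o=1-t^4$, which tends to zero as $t\uparrow1$. ∎

### S2. Arrangements of subspaces

An *arrangement* $E$ is a Euclidean space $H$ with subspaces $E_1,\dots,E_p$. Let the columns of $Q_j$ be an orthonormal basis of $E_j$, and define
$$\Phi(E;\Delta)=\det\big[\Delta_{jk}Q_j^TQ_k\big]_{j,k=1}^p .$$
This does not depend on the bases. It is continuous in subspaces of fixed dimensions and multiplicative under orthogonal sums of arrangements.

For $T\subseteq\{1,\dots,p\}$, let $L_T$ be the arrangement in $\mathbb R$ whose $j$th subspace is $\mathbb R$ for $j\in T$ and zero otherwise. Then $\Phi(L_T;\Delta)=\det\Delta_T$. A pattern gives the arrangement $E^o=\bigoplus_iL_{J_i}$ in $\mathbb R^n$, with $E^o_j=\operatorname{span}\{e_i:i\in I_j\}$.

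Write $\Sigma=U^TU$, where $U$ is square with columns $u_i$. The columns indexed by $I_j$ factor as $Q_jT_j$, where $Q_j$ is an orthonormal basis of $UE_j^o$ and $(\det T_j)^2=\det\Sigma_{I_j}$. The $(j,k)$ block of $\Omega_{oo}$ is $\Delta_{jk}T_j^TQ_j^TQ_kT_k$. Therefore
$$R_o(\Sigma,\Delta)=\frac{\Phi(UE^o;\Delta)}{\Phi(E^o;\Delta)}. \tag{4}$$

Write $E\to E'$ if $E'$ is isometric to a limit of arrangements $gE$ with $g$ invertible. The set of such limits is closed and invariant under invertible maps. Hence the relation is transitive and does not depend on the inner products. It is also preserved by adding an orthogonal summand to both sides. By (4),
$$E^o\to E'\quad\Longrightarrow\quad\sup_\Sigma R_o(\Sigma,\Delta)\ge\frac{\Phi(E';\Delta)}{\Phi(E^o;\Delta)}. \tag{5}$$

The next lemma is the standard degeneration of a quiver representation along an exact sequence [see Riedtmann (1986)].

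**Lemma 1.** *If $\pi:H\to H'$ is linear and onto, with kernel $H_0$, then*
$$E\to(H_0;\,E_j\cap H_0)\oplus(H';\,\pi E_j).$$

*Proof.* We may take $\pi$ to be the orthogonal projection onto $H_0^\perp$. Let $g_t$ be multiplication by $t$ on $H_0$ and the identity on $H_0^\perp$. Extend a basis of $E_j\cap H_0$ to a basis of $E_j$ by adding vectors $x_1,\dots,x_s$. Then $g_tE_j$ is spanned by the same basis of $E_j\cap H_0$ and the vectors $g_tx_l$. As $t\to0$, the latter tend to the vectors $\pi x_l$, which form a basis of $\pi E_j$. ∎

### S3. Proof of Proposition 2

Take $z_1,\dots,z_4\in\mathbb R^3$, any three of them independent. Let $F$ be the arrangement in $\mathbb R^3$ with $F_j=z_j^\perp$ for $j\le4$ and $F_j=0$ for any further indices. We claim that
$$L_{12}\oplus L_{13}\oplus L_{14}\oplus L_{23}\oplus L_{24}\ \to\ L_1\oplus L_2\oplus F. \tag{6}$$

Let $E$ be the left side. Define $\pi$ by sending the unit vector $e_{ab}$ of $L_{ab}$ to the cross product $z_a\times z_b$. Then $\pi E_j=z_j^\perp$ for $j\le4$. So $\pi$ is onto, and its kernel has dimension two.

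The subspaces $E_1,\dots,E_4$ have dimensions $3,3,2,2$. The kernel therefore meets $E_1$ and $E_2$ in lines and meets $E_3$ and $E_4$ in zero. The two lines are distinct, because $E_1\cap E_2$ is spanned by $e_{12}$ and $\pi e_{12}\ne0$. Lemma 1 now gives (6).

Next apply Lemma 1 to $F$ with $\pi x=(z_4^Tx,\,z_3^Tx)$. The kernel is a line that lies in $F_3$ and $F_4$ but not in $F_1$ or $F_2$. The images of $F_1$ and $F_2$ are $\mathbb R^2$, and those of $F_3$ and $F_4$ are the two axes. Thus
$$F\to L_{34}\oplus L_{123}\oplus L_{124},$$
and (5) gives (2).

At $\Delta_*$ we have $[1]=[2]=4$, $[34]=1$, $[123]=[124]=8$, $[12]=12$ and $[13]=[14]=[23]=[24]=3$. The ratio is $1024/972=256/243$. ∎

### S4. Proof of Theorem 2

Fix $\Sigma=U^TU$. Let $P_I$ be the orthogonal projection onto $\operatorname{span}\{u_i:i\in I\}$, and let $Q_j$ be an orthonormal basis of this span for $I=I_j$. Say that a positive semidefinite matrix $H$ *dominates* $h\in[0,\infty)^n$ if
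$$\operatorname{tr}(P_IH)\ge\sum_{i\in I}h_i\quad\text{for every }I\subseteq\{1,\dots,n\}.$$
Domination is preserved by nonnegative linear combinations.

**Lemma 2.** *Suppose $H$ dominates $h$. Let $f$ be differentiable, convex and nondecreasing on an interval containing the eigenvalues of $Q_j^THQ_j$ and the numbers $h_i$, $i\in I_j$. Then, for every $I\subseteq I_j$,*
$$\operatorname{tr}\big(P_I\,Q_jf(Q_j^THQ_j)Q_j^T\big)\ge\sum_{i\in I}f(h_i).$$

*Proof.* Label $I$ as $1,\dots,s$ with $h_1\ge\dots\ge h_s$. Apply Gram–Schmidt to $u_1,\dots,u_s$ to obtain $q_1,\dots,q_s$, and put $d_l=q_l^THq_l$. By domination, every partial sum $\sum_{l\le t}(d_l-h_l)$ is nonnegative.

Each $q_l$ lies in the range of $Q_j$. Jensen's inequality therefore bounds the trace below by $\sum_lf(d_l)$. By convexity,
$$\sum_l\big(f(d_l)-f(h_l)\big)\ge\sum_lf'(h_l)(d_l-h_l).$$
The numbers $f'(h_l)$ are nonnegative and nonincreasing in $l$, so summation by parts shows that the right side is nonnegative. ∎

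*Matrices supported on a forest.* Let $K$ be positive definite, with its nonzero off-diagonal entries on the edges of a forest. We first show that $R_o(\Sigma,K)\le1$.

Root each component. Eliminate the blocks of the positive definite matrix $[K_{jk}Q_j^TQ_k]$ from the leaves toward the roots. The pivots are the positive definite matrices
$$S_j=K_{jj}I-Q_j^TH_jQ_j,\qquad\text{where}\quad H_j=\sum_{k\text{ child of }j}K_{jk}^2\Gamma_k,\quad \Gamma_k=Q_kS_k^{-1}Q_k^T.$$
Thus $\Phi(UE^o;K)=\prod_j\det S_j$.

For $U=I$ the same elimination is diagonal. Its pivots are the positive numbers
$$s_{ij}=K_{jj}-h_{ij}\quad(i\in I_j),\qquad\text{where}\quad h_{ij}=\sum_{k\text{ child of }j}K_{jk}^2g_{ik}.$$
Here $g_{ik}=1/s_{ik}$ for $i\in I_k$, and $g_{ik}=0$ otherwise. Thus $\Phi(E^o;K)=\prod_{(i,j)\in o}s_{ij}$.

We show by induction from the leaves that $\Gamma_j$ dominates $(g_{ij})_i$. If this holds for the children of $j$, then $H_j$ dominates $(h_{ij})_i$. Lemma 2 with $f(x)=1/(K_{jj}-x)$ gives the required inequality for $I\subseteq I_j$. For general $I$, use $P_I\succeq P_{I\cap I_j}$ and $\Gamma_j\succeq0$.

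Hence every $H_j$ dominates $(h_{ij})_i$. Lemma 2 with $I=I_j$ and $f(x)=-\log(K_{jj}-x)$ now gives
$$\det S_j\le\prod_{i\in I_j}s_{ij}.$$
Multiplying over $j$ and using (4), we get $R_o(\Sigma,K)\le1$.

*Sufficiency.* The last inequality holds for all patterns and all $\Sigma$, so Proposition 1(a) gives $R_o(\Sigma,K^{-1})\le1$. It then holds for every principal submatrix of $K^{-1}$, because the other indices may be treated as wholly missing columns.

If $G$ is a forest and the error variances are positive, the concentration matrix of $(W,Y)$ is supported on $G$ with pendant vertices attached. This is again a forest, so $R_o(\Sigma,\Delta)\le1$. Zero error variances follow by continuity.

*Necessity.* Suppose $G$ has a cycle. Partition its vertices into three nonempty arcs, and let $V$ be the matrix of the three indicator vectors. Let $\Lambda$ be the Laplacian of the cycle edges inside the arcs, so that $\ker\Lambda$ is the range of $V$.

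Each two arcs are joined by a cycle edge. Given a positive definite $3\times3$ matrix $K_0$, we can therefore choose a symmetric $K_1$ supported on the cycle with $V^TK_1V=K_0$. Block inversion relative to $\ker\Lambda$ and its orthogonal complement shows that $K_1+t\Lambda$ is positive definite for large $t$, and that its inverse tends to $VK_0^{-1}V^T$.

Make the vertices off the cycle independent. Three coordinates of $W$ can then have covariance arbitrarily close to any positive semidefinite matrix. In particular, they can approximate two independent standard normals and their sum. So $\Delta_*$ is a limit of matrices generated by $G$. By Proposition 2 there is a $\Sigma$ with $R_{o_*}(\Sigma,\Delta_*)>1$, and continuity completes the proof. ∎

*Verification of (3).* Let $N=|o|$. The denominator of (1) is asymptotic to $\epsilon^{2N-n-p}\prod_i|J_i|\prod_j|I_j|$. If $B$ is the unsigned edge–vertex incidence matrix of $o$, then
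$$\Omega_{oo}=\epsilon^2I+\epsilon BB^T+\mathbf 1\mathbf 1^T.$$
The matrix $B^TB$ is similar to the graph Laplacian. By the matrix-tree theorem, its $n+p-1$ nonzero eigenvalues have product $(n+p)\tau(o)$. The shortest solution of $Bx=\mathbf 1$ has squared length $np/(n+p)$. The matrix determinant lemma then gives
$$\det\Omega_{oo}\sim\epsilon^{2N-n-p+1}(n+p)\tau(o)\cdot\frac{np}{\epsilon(n+p)},$$
which proves (3).

### S5. Proof of Proposition 3

Call $(i,j)\in o$ *bisimplicial* if $I_j\times J_i\subseteq o$. For such a cell, put $o'=o\setminus\{(i,j)\}$. Then
$$\frac{R_o}{R_{o'}}=\frac{\operatorname{Var}(x_{ij}\mid x_{o'})}{\alpha\beta},\qquad\alpha=\frac{\det\Sigma_{I_j}}{\det\Sigma_{I_j\setminus i}},\quad\beta=\frac{\det\Delta_{J_i}}{\det\Delta_{J_i\setminus j}}.$$
The concentration matrix of the rectangle $I_j\times J_i$ is a Kronecker product. Hence $\alpha\beta$ is the variance of $x_{ij}$ given the rest of that rectangle. Since $o'$ contains the rest of the rectangle, $R_o\le R_{o'}$.

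For (a), by Proposition 1(a) we may assume that the hypothesis holds for $o$. Golumbic and Goss (1978) proved that a bipartite graph with at least one edge and no chordless cycle of length greater than four has a bisimplicial edge.

Deleting that edge $(i,j)$ creates no such cycle. A new one would have to pass through both $i$ and $j$. Their four neighbors on the cycle would then span a four-cycle, which is impossible in a longer chordless cycle. So we can delete all edges in turn without decreasing the ratio, and $R_\emptyset=1$.

For (b), suppose $n\le3$. The only observed cell of a column is bisimplicial, so deleting it does not decrease the ratio. By Proposition 1(a), neither does filling in the only missing cell of a column. These operations make every column empty or full, and Theorem 1 applies. ∎

### S6. Upper bounds in Theorem 3

Part (a) follows from Theorem 2 with $G$ a single vertex, since $R_o(\Sigma,I)=1$. For the other upper bounds, fix $\Sigma=U^TU$ and a pattern with exactly $N\ge1$ observed cells. After deleting empty columns, $p\le N$.

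*The bound $(r+1)^N$, for any $r\ge1$.* For complex variables $y_{ja}$, with $1\le j\le p$ and $0\le a\le r$, put
$$v_j=y_{j0}e_j+\sum_{a=1}^ry_{ja}e_{p+a}\in\mathbb C^{p+r}.$$
Order the cells row by row, and define
$$\omega(y)=\bigwedge_{(i,j)\in o}(u_i\otimes v_j),\qquad\eta(y)=\bigotimes_i\ \bigwedge_{j\in J_i}v_j .$$
The squared norm of a wedge product is a Gram determinant. At $y_{j0}=\sqrt{D_{jj}}$ and $y_{ja}=Z_{ja}$, we therefore have
$$\|\omega\|^2=\det\Omega_{oo},\qquad\|\eta\|^2=\prod_i\det\Delta_{J_i}.$$

Let $\mu(y)$ list the monomials of degree $N$. In the standard orthonormal bases, write $\omega=A\mu$ and $\eta=B\mu$. The matrix $B$ is nonzero and has integer entries.

The wedge over row $i$ in $\omega$ is the image of $\bigwedge_{j\in J_i}v_j$ under an exterior power of the map $v\mapsto u_i\otimes v$. Hence $\omega=C\eta$ for a linear map $C$ that does not depend on $y$. The monomials are linearly independent, so $A=CB$. With $B^+$ the Moore–Penrose inverse, it follows that $A=AB^+B$, and so
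$$\|\omega(y)\|\le\|A\|_F\,\|B^+\|\,\|\eta(y)\|. \tag{7}$$

Put $T=(r+1)^N$. On the torus where all $|y_{ja}|=1$, we have $\|v_j\|^2=r+1$. There, Fischer's inequality with one block per column gives $\|\omega\|^2\le T\prod_j\det\Sigma_{I_j}$, and Hadamard's inequality gives $\|\eta\|^2\le T$. The monomials are orthonormal on the torus, so averaging yields
$$\|A\|_F^2\le T\prod_j\det\Sigma_{I_j},\qquad\|B\|_F^2\le T.$$

The product of the nonzero eigenvalues of $B^TB$ is, up to sign, a coefficient of its characteristic polynomial. It is therefore a positive integer. So the reciprocal of the smallest nonzero eigenvalue is at most the product of the others. Since $\lambda\le\exp(\lambda/e)$ and the eigenvalues sum to at most $T$, we obtain $\|B^+\|^2\le\exp(T/e)$. By (7),
$$\log R_o\le\log T+T/e\le T. \tag{8}$$

*Arbitrary covariances.* Subtracting $\lambda_{\min}(\Delta)I$ shows that every $\Delta$ is a $(p-1)$-factor covariance. Thus (8) gives $\log R_o\le p^N\le N^N$, the case $p=1$ being covered by Theorem 1. Proposition 1(a) gives the same bound with $|m|$ in place of $N$.

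*Two factors.* By continuity and rescaling, we may assume that $D=I$ and that row $j$ of $Z$ is $s_j(1,t_j)$ with $s_j>0$. Sort the numbers $0,t_1,\dots,t_p$, and let $g_1,\dots,g_p\ge0$ be the consecutive gaps. Keeping this order fixed, regard $y=(s,g)$ as a vector of variables. Each $t_j$ and each $t_j-t_k$ is, up to sign, a sum of gaps.

By (4), $R_o=f(y)/h(y)$, where $f=\Phi(UE^o;\Delta)$ and $h=\prod_i\det\Delta_{J_i}$ are polynomials. The coefficients of $h$ are nonnegative integers, because
$$\det\Delta_J=1+\sum_{j\in J}s_j^2(1+t_j^2)+\sum_{j<k\text{ in }J}s_j^2s_k^2(t_j-t_k)^2 .$$

By (8), $f/h$ is bounded on the positive orthant. It follows that every exponent vector of $f$ lies in the convex hull of the exponent vectors of $h$. Otherwise some linear functional $w$ would have a larger maximum on the former than on the latter. After a small perturbation of $w$, that maximum would be attained only once. Then $f/h$ would be unbounded along $y_l=e^{tw_l}$ as $t\to\infty$.

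Each monomial of $f$ is thus a weighted geometric mean of monomials of $h$, and is at most $h(y)$ for $y\ge0$. So $R_o$ is at most the sum of the absolute coefficients of $f$.

Finally, $f$ is an $N\times N$ determinant. Each entry is $\delta_{jk}+s_js_k(1+t_jt_k)$ times a constant in $[-1,1]$, and so has absolute coefficient sum at most $2+p^2$. Hence
$$R_o\le N!\,(2+N^2)^N\le(3N^3)^N.\qquad∎$$

### S7. Lower bounds in Theorem 3

For (b), stack $\lfloor N/10\rfloor$ copies of $o_*$. Take $\Delta=\Delta_*$, and let $\Sigma$ be block diagonal. The ratios multiply, and Proposition 2 gives the bound.

For (c), it suffices to treat $r=3$. We use the following step repeatedly.

**Lemma 3.** *Let $F$ be an arrangement in $\mathbb R^3$, let $a,b,c$ be distinct indices, and suppose that $\ell\in F_a\cap F_b$ and $\ell\notin F_c$. Let $F'$ be $F$ with $F_c$ replaced by $F_c+\mathbb R\ell$. Then $F\oplus L_{abc}\to F'\oplus L_{ab}$.*

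*Proof.* Apply Lemma 1 to $\pi(x,t)=x+t\ell$. The image arrangement is $F'$. The kernel is spanned by $(-\ell,1)$, which lies in the $j$th subspace exactly when $j\in\{a,b\}$. ∎

*The loadings.* Fix $k\ge0$, and put $p=9+3k$ and $x_l=2^{-2^l}$. Start with
$$z_1=(0,0,1),\quad z_2=(1,0,0),\quad z_3=(0,1,0),\quad z_4=(1,1,1).$$
Define $z_5,\dots,z_p$ by Table 1. Its last three lines are repeated for $l=0,\dots,k-1$, with $t=9+3l$.

**Table 1.** *Each new vector lies in the planes spanned by two earlier pairs.*

| $c$ | $z_c$ | First pair | Second pair |
|---|---|---|---|
| $5$ | $(1,0,1)$ | $\{1,2\}$ | $\{3,4\}$ |
| $6$ | $(0,1,1)$ | $\{1,3\}$ | $\{2,4\}$ |
| $7$ | $(1,-1,0)$ | $\{2,3\}$ | $\{5,6\}$ |
| $8$ | $(\frac12,\frac12,1)$ | $\{1,4\}$ | $\{5,6\}$ |
| $9$ | $(\frac12,0,1)$ | $\{1,2\}$ | $\{3,8\}$ |
| $t+1$ | $(0,x_l,1)$ | $\{1,3\}$ | $\{7,t\}$ |
| $t+2$ | $(x_l,-1,0)$ | $\{2,3\}$ | $\{6,t\}$ |
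| $t+3$ | $(x_l^2,0,1)$ | $\{1,2\}$ | $\{t+1,t+2\}$ |

Here $z_t=(x_l,0,1)$, and
$$z_{t+1}=z_t-x_lz_7,\qquad z_{t+2}=z_t-z_6,\qquad z_{t+3}=z_{t+1}+x_lz_{t+2}.$$
In each line of the table the two planes are distinct. For every listed pair $\{a,b\}$, and for $\{3,p\}$, the vector $z_a\times z_b$ has a coordinate equal to $\pm1$. Also $\|z_j\|^2\le3$ for all $j$, and $|\det(z_1,z_3,z_p)|=x_k$.

*The pattern.* Begin with the five rows of $o_*$. For each $c\ge5$ and each of its two pairs $\{a,b\}$, add a row observed on $\{a,b,c\}$. We call these $2p-8$ rows the construction rows. Add a last row observed on $\{1,3,p\}$. The resulting pattern $o$ has
$$10+3(2p-7)=43+18k$$
observed cells.

*A limit of row covariances.* Apply (6) to the first five rows. Then treat $c=5,\dots,p$ in order, applying Lemma 3 with $\ell=z_a\times z_b$ to each of the two rows of $c$. The two vectors $\ell$ are independent and orthogonal to $z_c$. So these steps change $F_c$ from zero to $z_c^\perp$, as the later steps require.

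For the last row, use $\ell=z_3\times z_p$. It does not lie in $z_1^\perp$, so Lemma 3 enlarges $F_1$ to $\mathbb R^3$. Altogether,
$$E^o\ \to\ F^*\oplus L_1\oplus L_2\oplus\bigoplus L_{ab}, \tag{9}$$
where $F_1^*=\mathbb R^3$ and $F_j^*=z_j^\perp$ for $j\ge2$. The last sum has one pair for each construction row, together with $\{3,p\}$.

*The numerator in (5).* Let $\Delta=\epsilon I+ZZ^T$, where $Z$ has rows $z_j^T$. Then $\Delta_{11}$, $\Delta_{22}$ and all the minors $\det\Delta_{\{a,b\}}$ arising from (9) are at least one.

Let $Q_j$ be an orthonormal basis of $F_j^*$, and put $V=[z_1\otimes Q_1,\dots,z_p\otimes Q_p]$. This matrix is $9\times(2p+1)$, so
$$\Phi(F^*;\Delta)=\det(\epsilon I+V^TV)=\epsilon^{2p-8}\det(\epsilon I+VV^T)\ge c_0\,\epsilon^{2p-8},$$
where
$$c_0=\det\sum_{j\le4}z_jz_j^T\otimes Q_jQ_j^T.$$

The constant $c_0$ does not depend on $k$, and it is positive. Indeed, a null vector of the sum corresponds to a $3\times3$ matrix $C$ with $Cz_1=0$ and $Cz_j=\lambda_jz_j$ for $j=2,3,4$. Since $z_4=z_1+z_2+z_3$, all the $\lambda_j$ vanish, and $C=0$.

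*The denominator in (5).* Let $\epsilon\downarrow0$. The product of the minors for the first five rows tends to $4$, and the minor for the last row tends to $x_k^2$. The three vectors of a construction row are dependent, so its minor is
$$\epsilon\big(\|z_a\times z_b\|^2+\|z_a\times z_c\|^2+\|z_b\times z_c\|^2\big)+O(\epsilon^2)\le27\epsilon+O(\epsilon^2).$$

There are $2p-8=10+6k$ construction rows, so the powers of $\epsilon$ in the numerator and denominator cancel. By (5) and (9),
$$\gamma_3(43+18k)\ \ge\ \log\frac{c_0}{4\cdot27^{10+6k}\,x_k^2}\ =\ 2^{k+1}\log2-(10+6k)\log27+\log\frac{c_0}{4}.$$

Taking $k=\lfloor(N-43)/18\rfloor$ proves the lower bound in (c) for all large $N$. Since $\gamma_3(N)\ge\log(256/243)$ for $N\ge10$, decreasing $c$ covers the remaining values of $N$. ∎
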